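# On Learning Rigid Lambek Grammars from Incompletely Labelled Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid Lambek grammars can be learned in Gold's model from their βη-normal proof-tree structures. We show that neither kind of rule label in these structures can be dropped. If the learner cannot tell $/E$ from $\backslash E$, or cannot tell $/I$ from $\backslash I$, the class is unlearnable, although everything else in the tree is visible. For any $\varepsilon>0$, it is enough to hide $\varepsilon n$ labels in sentences of $n$ words. For elimination labels this is sharp: even $k$-valued grammars remain learnable when $o(n)$ of them are hidden.

**Key-words:** identification in the limit, Lambek calculus, proof-tree structures, limit points, interpolation

## 1 Introduction

> *"Would you tell me, please, which way I ought to go from here?"*
>
> Lewis Carroll, *Alice's Adventures in Wonderland*.

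In Gold's model of grammatical inference (see [Gol67]), a learner reads an infinite stream of positive examples and must eventually settle on a correct grammar. Whether this is possible depends on how much each example reveals.

For Lambek grammars (see [Lam58]) the two extremes are understood. Rigid grammars, which give each word at most one type, cannot be learned from strings [FL02]. They can be learned from proof-tree structures, that is, natural deductions with the types removed, by Bonato's RLG algorithm [Bon06]. Bonato regards this input as implausibly rich, and closes by proposing to weaken it step by step. We prove that the most obvious first step, omitting the direction of one kind of rule, already fails.

Section 2 reviews earlier work and describes our results. Section 3 fixes the definitions. Section 4 constructs the grammars that give the lower bounds. Section 5 presents a learner that matches the lower bound for elimination labels.

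## 2 How Much Structure Does a Learner Need?

### 2.1 Kanazawa's Results

Building on the unification algorithm of [BP90], Kanazawa proved that $k$-valued classical categorial grammars are learnable both from structures and from strings (see [Kan98]). Their structure languages have finite elasticity, a property preserved by finite-valued relations. For these grammars, therefore, erasing rule labels does not affect learnability.

### 2.2 Bonato and Retoré's Results

Learning by unification was extended to rigid Lambek grammars in [BR01, Bon06]. Grammars with product are treated in [BR13], which also indicates an extension to $k$-valued grammars. In these works the examples specify every rule used.

### 2.3 Negative Results

Foret and Le Nir found limit points among the string languages of rigid Lambek grammars (see [FL02]). Similar results hold for the commutative calculus [Cos03] and the non-associative one [BF03].

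The closest work to ours is that of Béchet and Foret on the non-associative calculus. There, bracketed strings do not suffice [BF04], while generalized functor-argument structures do [BF06]. We also use limit points, but our examples show much more than a bracketing: every inference and every discharged hypothesis is visible.

Damaged annotations have recently been studied for computational traces (see [PSV26, CKP26]), a setting different from that of Lambek proofs.

### 2.4 Our Results

Suppose that the directions of some rules are hidden in each normal structure with $n$ words.

- Rigid grammars are unlearnable if the elimination directions are hidden, and also if the introduction directions are hidden. In either case, hiding $\varepsilon n$ of them suffices (Theorem 4.5).
- For every $k$, the $k$-valued grammars are learnable if $o(n)$ elimination directions and a bounded number of introduction directions are hidden (Theorem 5.8).

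Throughout, *normal* means βη-normal, as in [Bon06]. The convergence theorem there is stated for enumerations of all structures. However, RLG begins by normalizing its input, so the normal structures are the data it uses, and they are the data we weaken. Our lower bounds do not cover presentations that must also list all η-expansions.

## 3 Basic Notions

### 3.1 Grammars and Structures

We use the product-free associative Lambek calculus with nonempty antecedents. A grammar $G$ assigns finitely many types to each word of a finite alphabet $\Sigma$. It is *$k$-valued* if it assigns at most $k$ types to each word, and *rigid* if it is 1-valued. The sentence type is the atom $s$, which all substitutions fix.

A *structure* is a tree whose leaves are words or the symbol $\bullet$, which stands for a discharged hypothesis. Internal nodes are written as follows.

| Notation | Rule | Meaning |
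|---|---|---|
| $M\triangleright N$ | $/E$ | the functor $M$ takes $N$ on its right |
| $N\triangleleft M$ | $\backslash E$ | the functor $M$ takes $N$ on its left |
| $\rho[M]$ | $/I$ | the rightmost open leaf of $M$ is discharged |
| $\lambda[M]$ | $\backslash I$ | the leftmost open leaf of $M$ is discharged |

We abbreviate $\rho[\lambda[M]]$ to $\rho\lambda[M]$, and so on. The *yield* of $T$ is its sequence of words, and $|T|$ is the length of the yield.

A structure is *normal* if it has no subtree of the form
$$\rho[M]\triangleright N,\qquad N\triangleleft\lambda[M],\qquad \rho[M\triangleright\bullet],\qquad \lambda[\bullet\triangleleft M].$$
The last two are η-redexes, and reduce to $M$.

We write $\mathrm{NPL}(G)$ for the set of normal structures that can be typed as proofs of $s$, each word receiving one of its types in $G$. By normalization, their yields form the string language $\mathrm L(G)$. Applying a substitution to $G$ can only enlarge $\mathrm{NPL}(G)$.

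### 3.2 Long Proofs

The *head* of an atom is the atom itself. The head of $A/B$ and of $B\backslash A$ is the head of $A$. A *long proof* of $\Gamma\vdash C$ is defined recursively.

- If $C$ is compound, it consists of an introduction applied to a long proof.
- If $C$ is an atom, a member of $\Gamma$ with head $C$ is *selected* and applied to long proofs of all its arguments. These proofs divide the rest of $\Gamma$ into nonempty segments. On each side, successive arguments take successive segments, moving away from the selected type.

We use the standard fact that the normal proofs of a sequent are exactly the η-normal forms of its long proofs.

### 3.3 Learning from Masked Structures

**Definition 3.1 (Mask).** A *mask* of $T$ is obtained by replacing some labels $/E,\backslash E$ by $E$ and some labels $/I,\backslash I$ by $I$. It is an *$(f_E,f_I)$-mask* if at most $f_E(|T|)$ elimination labels and at most $f_I(|T|)$ introduction labels are replaced.

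**Definition 3.2 (Learning).** An *$(f_E,f_I)$-text* for $G$ is an infinite sequence of $(f_E,f_I)$-masks of members of $\mathrm{NPL}(G)$ that contains a mask of every member. A function from finite sequences to grammars *learns* a class from such texts if, on every text for every $G$ in the class, it converges to a grammar $G'$ with $\mathrm L(G')=\mathrm L(G)$.

Asking only for the string language makes the lower bounds stronger. The learner of Section 5 will recover the structures too, up to the permitted number of labels.

## 4 Two Limit Points

We construct an ascending chain of rigid grammars $H_N$ and two further rigid grammars $G_E$ and $G_I$. The union of the chain has the same normal structures as $G_E$ up to elimination labels, and the same as $G_I$ up to introduction labels.

The words are $\mathbf c,\mathbf g,\mathbf d,\mathbf w,\mathbf e$. Within types, distinct lower-case letters denote distinct atoms. In a sequent a word stands for its type, and $\Pi$ is a possibly empty sequence of words. Put $K=b\backslash a$.

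**Lemma 4.1.** *Suppose that every member of $\Gamma$ with head $a$ or $b$ is one of*
$$a,\qquad b,\qquad K,\qquad b/a,\qquad b\backslash(b/a).$$
*Suppose also that $a$ can be a member of $\Gamma$ only in last position, and that $b$ is a member at most once, with no $b/a$ to its left. Then:*

1. *$\Gamma\vdash a$ is provable exactly when $\Gamma$ is $(a)$ or $(b,K)$;*
2. *$\Gamma\vdash b$ is provable exactly when $\Gamma$ is $(b)$, $(b/a,\ a)$ or $(b,\ b\backslash(b/a),\ a)$.*

*Each of these sequents has exactly one long proof.*

*Proof.* The hypotheses pass to segments, so we use induction on the length of $\Gamma$. If an atom is selected, it is the whole of $\Gamma$.

If $K$ is selected, the segment on its left proves $b$ and has no member $a$, so it is $(b)$.

If $b/a$ is selected, the segment on its right proves $a$ and has no member $b$, so it is $(a)$.

If $b\backslash(b/a)$ is selected, its left segment is again $(b)$. Its right segment then has no member $b$, so it is $(a)$. ∎

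All our structures share an outer frame. For a structure $Q$ and $m\ge2$, put
$$Q_0=Q\triangleleft\mathbf d,\qquad Q_{j+1}=\lambda[Q_j]\triangleleft\mathbf g,\qquad F_m(Q)=\lambda\lambda[Q_{m-2}]\triangleleft\mathbf c .$$

### 4.1 An Ascending Chain

Fix $N\ge3$. Let $X_{4N}=p_{4N}$, and for $i=0,4,\dots,4N-4$ let
$$\begin{aligned}
X_i&=p_i/X_{i+1}, & X_{i+1}&=b\backslash(X_{i+2}\backslash p_{i+1}),\\
X_{i+2}&=(p_{i+2}/X_{i+3})/a, & X_{i+3}&=X_{i+4}\backslash p_{i+3}.
\end{aligned}$$
The head of each $X_j$ is $p_j$. The grammar $H_N$ is
$$\begin{aligned}
\mathbf c&\mapsto (K\backslash(K\backslash u))\backslash s, & \mathbf w&\mapsto b/a,\\
\mathbf g&\mapsto (K\backslash u)\backslash u, & \mathbf e&\mapsto b\backslash(b/a),\\
\mathbf d&\mapsto ((X_0\backslash X_0)/a)\backslash u.
\end{aligned}$$
Define
$$\begin{aligned}
R_0&=\rho\big[\bullet\triangleright\lambda[((\bullet\triangleleft\mathbf e)\triangleright\bullet)\triangleleft\bullet]\big],\\
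R_{m+1}&=\rho\Big[\bullet\triangleright\lambda\lambda\big[\ \rho\rho[(\bullet\triangleright(\bullet\triangleleft\bullet))\triangleright\lambda[R_m\triangleleft\bullet]]\ \triangleleft\ ((\mathbf w\triangleright\bullet)\triangleleft\bullet)\big]\Big],\\
T_m&=F_m(\rho\lambda[R_m]).
\end{aligned}$$
By inspection, $T_m$ is normal. Its yield is $\mathbf e\,\mathbf w^m\,\mathbf d\,\mathbf g^{m-2}\,\mathbf c$.

**Proposition 4.2.** $\mathrm{NPL}(H_N)=\{T_m\mid 2\le m<N\}$.

*Proof.* Only $\mathbf c$ has head $s$, and only $\mathbf g$ and $\mathbf d$ have head $u$. Each has a single argument, on its left, so it must stand last when selected. A long proof of a sentence therefore has the form $F_m(\rho\lambda[P])$ with $m\ge2$, where $P$ is a long proof of
$$X_i,\ K^m,\ \Pi,\ a\ \vdash\ X_i \tag{1}$$
for $i=0$.

Let $i=4j\le 4N$ and $m\ge0$. We claim that (1) has a long proof exactly when $\Pi=\mathbf e\mathbf w^m$ and $j+m<N$, and that this proof is unique and has normal form $R_m$. We use downward induction on $j$.

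*Induction basis.* If $j=N$, the atom $X_i$ must be selected. It is not alone in the antecedent, so there is no proof.

*Induction step.* If $j<N$, the proof must apply $\rho$, select $X_i$ and apply $\lambda\lambda$. This leads to
$$X_{i+2},\ b,\ K^m,\ \Pi,\ a,\ X_{i+1}\ \vdash\ p_{i+1}.$$
Now $X_{i+1}$ is selected. Its first argument $b$ is proved from a segment ending in $a$, so Lemma 4.1 leaves two cases.

1. The segment is $(b,\mathbf e,a)$. Then $m=0$ and $\Pi=\mathbf e$, and the second argument is a long proof of $X_{i+2}\vdash X_{i+2}$.

   Each sequent $X_l\vdash X_l$ has just one long proof, the expanded axiom. Indeed, after the introductions $X_l$ must be selected, and each argument must receive exactly its own hypothesis, so downward induction on $l$ applies.

   The second argument thus reduces to $\bullet$. One more η-reduction removes the inner $\lambda$ and gives $R_0$.

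2. The segment is $(\mathbf w,a)$. Then $\Pi=\Pi'\mathbf w$. After $\rho\rho$, the second argument requires
   $$X_{i+2},\ b,\ K^m,\ \Pi',\ a,\ X_{i+3}\ \vdash\ p_{i+2}.$$
   Here $X_{i+2}$ is selected. By Lemma 4.1 its first argument uses exactly $(b,K)$, so $m\ge1$. After $\lambda$, its second argument requires
   $$X_{i+4},\ K^{m-1},\ \Pi',\ a,\ X_{i+3}\ \vdash\ p_{i+3}.$$
   Selecting $X_{i+3}$ leaves (1) for $i+4$, $m-1$ and $\Pi'$. The rules used are exactly those that build $R_m$ from $R_{m-1}$.

In both cases the steps described are valid inferences, which proves the claim in both directions. ∎

The normal structure languages of rigid Lambek grammars thus contain an infinite ascending chain. In particular they have infinite elasticity, so Kanazawa's argument for erasing labels is unavailable.

In $H_N$, each round of the recursion uses up part of the type of $\mathbf d$. In the next two grammars, the types needed in successive rounds are supplied by further word occurrences, so there is no bound on $m$.

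### 4.2 Changing the Elimination Labels

Put
$$Z=p/(b\backslash(z\backslash q)),\qquad J=b\backslash(z\backslash(r/(Z\backslash t))),\qquad Y=(p/y)\backslash t,\qquad B=(r/Y)/a.$$
The grammar $G_E$ is
$$\begin{aligned}
\mathbf c&\mapsto (J\backslash(J\backslash u))\backslash s, & \mathbf w&\mapsto ((B\backslash q)/y)/a,\\
\mathbf g&\mapsto (J\backslash u)\backslash u, & \mathbf e&\mapsto b\backslash(((z\backslash q)/y)/a),\\
\mathbf d&\mapsto ((Z\backslash(p/y))/a)\backslash u.
\end{aligned}$$
Define the normal structures
$$\begin{aligned}
R^E_0&=\rho\big[\bullet\triangleright\lambda[((\bullet\triangleleft\mathbf e)\triangleright\bullet)\triangleright\bullet]\big],\\
R^E_{m+1}&=\rho\Big[\bullet\triangleright\lambda\lambda\big[\ \rho\rho[(\bullet\triangleleft(\bullet\triangleleft\bullet))\triangleright\lambda[R^E_m\triangleleft\bullet]]\ \triangleleft\ ((\mathbf w\triangleright\bullet)\triangleright\bullet)\big]\Big],\\
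T^E_m&=F_m(\rho\lambda[R^E_m]).
\end{aligned}$$
The structures $T^E_m$ and $T_m$ differ in $2m+1$ elimination labels and in nothing else.

**Proposition 4.3.** $\mathrm{NPL}(G_E)=\{T^E_m\mid m\ge2\}$.

*Proof.* As before, a long proof of a sentence is $F_m(\rho\lambda[P])$, where $P$ now proves
$$Z,\ J^m,\ \Pi,\ a\ \vdash\ p/y. \tag{2}$$
We show by induction on $m\ge0$ that (2) has a long proof exactly when $\Pi=\mathbf e\mathbf w^m$, and that it is unique, with normal form $R^E_m$.

The proof must apply $\rho$, select $Z$ and apply $\lambda\lambda$, reaching
$$z,\ b,\ J^m,\ \Pi,\ a,\ y\ \vdash\ q.$$
No compound member of an antecedent in this proof has head $a$, $b$, $y$ or $z$. An argument of one of these four types is therefore a single hypothesis. The selected type is an occurrence of $\mathbf e$ or of $\mathbf w$.

1. If it is $\mathbf e$, the antecedent is exactly $(z,b,\mathbf e,a,y)$. So $m=0$ and $\Pi=\mathbf e$, and one η-reduction gives $R^E_0$.

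2. If it is $\mathbf w$, then it is the last word of $\Pi=\Pi'\mathbf w$. After $\rho\rho$, its argument $B$ requires
   $$z,\ b,\ J^m,\ \Pi',\ a,\ Y\ \vdash\ r.$$
   The selected type is a copy of $J$ with exactly $(z,b)$ on its left. So $m\ge1$, and it is the first copy. After $\lambda$, its last argument requires
   $$Z,\ J^{m-1},\ \Pi',\ a,\ Y\ \vdash\ t.$$
   Selecting $Y$ leaves (2) for $m-1$ and $\Pi'$. These rules build $R^E_m$ from $R^E_{m-1}$. ∎

### 4.3 Changing the Introduction Labels

Put
$$W''=(p/a)\backslash t,\qquad W'=(r/(t/W''))/a,\qquad W=b\backslash((b\backslash(W'\backslash r))\backslash q),$$
$$V=p/((K\backslash q)/W),\qquad U=p/(q/(y\backslash q)).$$
The grammar $G_I$ is
$$\begin{aligned}
\mathbf c&\mapsto (z\backslash(U\backslash u))\backslash s, & \mathbf w&\mapsto b/a,\\
\mathbf g&\mapsto (V\backslash u)\backslash u, & \mathbf e&\mapsto z\backslash(y/a),\\
\mathbf d&\mapsto (V\backslash(V\backslash(p/a)))\backslash u.
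\end{aligned}$$
Define the normal structures
$$\begin{aligned}
R^I_0&=\rho\big[\bullet\triangleright\rho[((\bullet\triangleleft\mathbf e)\triangleright\bullet)\triangleleft\bullet]\big],\\
R^I_{m+1}&=\rho\Big[\bullet\triangleright\rho\lambda\big[\ \lambda\lambda[(\bullet\triangleright(\bullet\triangleleft\bullet))\triangleright\rho[R^I_m\triangleleft\bullet]]\ \triangleleft\ ((\mathbf w\triangleright\bullet)\triangleleft\bullet)\big]\Big],\\
T^I_m&=F_m(\lambda\lambda[R^I_m]).
\end{aligned}$$
The structures $T^I_m$ and $T_m$ differ in $4m+2$ introduction labels and in nothing else.

**Proposition 4.4.** $\mathrm{NPL}(G_I)=\{T^I_m\mid m\ge2\}$.

*Proof.* A long proof of a sentence is $F_m(\lambda\lambda[P])$, where $P$ proves
$$V^m,\ U,\ z,\ \Pi\ \vdash\ p/a. \tag{3}$$
Again we show that there is a long proof exactly when $\Pi=\mathbf e\mathbf w^m$, and that it is unique. Its structure will be $R^I_m$. After $\rho$, the selected type is $U$ or a copy of $V$. Neither has a left argument, so the first member of the antecedent is selected.

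*Induction basis.* For $m=0$, selecting $U$ and applying $\rho$ gives
$$z,\ \Pi,\ a,\ y\backslash q\ \vdash\ q,$$
and hence $z,\Pi,a\vdash y$. Now an occurrence of $\mathbf e$ is selected. Its left segment must be $(z)$, and by Lemma 4.1 its right segment is $(a)$. Thus $\Pi=\mathbf e$ and the structure is $R^I_0$.

*Induction step.* For $m\ge1$, let $\Gamma=(V^{m-1},U,z)$. Selecting $V$ and applying $\rho\lambda$ gives
$$K,\ \Gamma,\ \Pi,\ a,\ W\ \vdash\ q.$$
The type $W$ is selected. By Lemma 4.1 its first argument uses $(\mathbf w,a)$, so $\Pi=\Pi'\mathbf w$. After $\lambda\lambda$, its second argument requires
$$W',\ b,\ K,\ \Gamma,\ \Pi'\ \vdash\ r.$$
The type $W'$ is selected, and by Lemma 4.1 its first argument uses $(b,K)$. After $\rho$, its second argument requires $\Gamma,\Pi',W''\vdash t$. Selecting $W''$ leaves (3) for $m-1$ and $\Pi'$. These rules build $R^I_m$ from $R^I_{m-1}$. ∎

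### 4.4 Unlearnability

**Theorem 4.5.** *Let $|\Sigma|\ge6$. For each of the following kinds of text, no function, computable or not, learns the rigid Lambek grammars over $\Sigma$:*

1. *texts in which exactly the elimination labels are hidden;*
2. *texts in which exactly the introduction labels are hidden;*
3. *$(f,0)$-texts, where $\liminf f(n)/n>0$;*
4. *$(0,f)$-texts, where $\liminf f(n)/n>0$.*

*Five words suffice for 1 and 2.*

*Proof.* Let $G=G_E$ in cases 1 and 3, and $G=G_I$ in cases 2 and 4. For each $m\ge2$ we first choose a permitted mask $M_m$ common to $T_m$ and its counterpart in $\mathrm{NPL}(G)$. In cases 1 and 2 we hide all labels of the relevant kind.

In cases 3 and 4, choose $h$ such that $f(n)\ge5n/h$ for all $n\ge h$. Add to every grammar a word $\mathbf o$ whose type is a new atom $o$. Replace the type $A$ of $\mathbf w$ by $(\cdots(A/o)\cdots)/o$, with $h$ new arguments. No other word and no hypothesis has head $o$. So the only effect on long proofs, and hence on normal ones, is to replace each leaf $\mathbf w$ by
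$$(\cdots(\mathbf w\triangleright\mathbf o)\cdots)\triangleright\mathbf o.$$
The $m$-th structures now have $n\ge hm$ words and differ in at most $4m+2\le5m\le f(n)$ labels. Let $M_m$ hide just those labels.

By Propositions 4.2–4.4, any enumeration of $\{M_2,\dots,M_{N-1}\}$ is a text for $H_N$, and any enumeration of all the $M_m$ is a text for $G$.

We finish with Gold's argument [Gol67]. Suppose a learner exists, and build a sequence in stages $N=3,4,\dots$. At stage $N$, append $M_2,\dots,M_{N-1}$ repeatedly, at least once, until the current conjecture generates $\mathrm L(H_N)$. Each stage ends, since otherwise the learner would fail on a text for $H_N$. The resulting sequence is a text for $G$. The languages $\mathrm L(H_N)$ are pairwise distinct, so the learner does not converge on it. ∎

## 5 Learning k-Valued Grammars from Masked Structures

Fix $\Sigma$, $k$, a constant $c\in\mathbb N$, and a function $f:\mathbb N\to\mathbb N$ with $f(n)=o(n)$.

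Two structures with $n$ words are *close* if they differ only in at most $f(n)$ elimination labels and at most $c$ introduction labels. Write $H\preceq G$ if every member of $\mathrm{NPL}(H)$ is close to a member of $\mathrm{NPL}(G)$.

We will show that, for each $G$, the $k$-valued grammars $H\preceq G$ have only finitely many normal structure languages. This excludes chains like that of Section 4 and leads to a learner.

### 5.1 Weights and Principal Sequents

Call a structure *regular* if it satisfies two conditions:

- every introduction discharges a leaf $\bullet$ and leaves some leaf open, and every $\bullet$ is discharged;
- no introduction node is the root or a functor.

Members of $\mathrm{NPL}(G)$ are regular. On a given tree, the first condition depends only on the introduction labels, and the second only on the elimination labels.

In a regular structure, let each elimination node *point* to its functor, each introduction node to its parent, and each $\bullet$ to the node that discharges it. The *spine* of a leaf consists of the leaf and the elimination nodes from which it is reached through functors. The highest node of a spine is its *top*.

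From a leaf $\bullet$, the pointers lead to an introduction node above the top of its spine, then up to an elimination node, and then down another spine, whose top is strictly higher. Hence every pointer path ends at a word.

**Definition 5.1 (Weight).** A word occurrence *owns* the nodes whose pointer paths end at it. Its *weight* is the number of internal nodes it owns.

The next lemma describes the principal parse of [Bon06]. Property (b) is familiar from the theory of linear λ-terms.

**Lemma 5.2.** *A regular normal structure $T$ with $n$ words can be typed as a proof of a sequent $A_1,\dots,A_n\vdash s$, its principal sequent, in such a way that:*

- *(a) every typing of $T$ with conclusion $s$ is a substitution instance of this one;*
- *(b) each atom of the sequent occurs in it exactly twice;*
- *(c) the number of connectives of $A_i$ is the weight of the $i$-th word;*
- *(d) no compound subtype occurs twice in the sequent.*

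*Proof.* Give distinct atoms to the tops of the spines, with $s$ at the root. Every other node is a functor or an introduction node. The type of a functor is built from those of its parent and sibling, and we attribute its main connective to the parent. The type of an introduction node is built from those of its child and its discharged leaf, and we attribute its main connective to the node itself.

This recursion runs backwards along pointers and stops at tops, so it is well founded. Every typing satisfies the same equations, which gives (a).

Unfolding $A_i$ meets each internal node owned by the $i$-th word exactly once, which gives (c).

The atom of a top occurs once as the head of the type of the leaf of its spine. It occurs once more through the rule at its parent, or as the succedent if the top is the root. This gives (b).

If a compound subtype occurs twice, then so does one with two atomic sides, say $p/q$. Its connective belongs either to a $/E$ node of type $p$ with argument of type $q$, or to a $/I$ node with child of type $p$ and discharged leaf of type $q$. Each atom is the type of just one node. So the two occurrences are one of each kind, and they form a subtree $\rho[M\triangleright\bullet]$, contrary to normality. The case $q\backslash p$ is symmetric. ∎

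In particular, if the types of $G$ have at most $d$ connectives, all weights in $\mathrm{NPL}(G)$ are at most $d$.

Given $d$, call a word occurrence *heavy* if its weight exceeds $d$, and *light* otherwise. Let $\mu_d(T)$ be the total weight of the heavy occurrences of $T$.

**Lemma 5.3.** *Let $T$ and $T'$ be regular, and let all weights in $T$ be at most $d$.*

1. *If they differ only in at most $c$ introduction labels, all weights in $T'$ are at most $2^{(c+1)(2d+1)}$.*
2. *If they differ only in $j$ elimination labels, then $\mu_d(T')\le d(d+1)j$.*

*Proof.* 1. The number of open leaves of a subtree is its number of leaves minus its number of introduction nodes, whatever the labels. Follow the position of a leaf $x$ among the open leaves as we ascend from $x$. This shows that whether a node $v$ discharges $x$ depends only on the tree and on the introduction labels along the branch from $x$ to $v$. So a pointer of $T'$ that is absent from $T$ has a changed label on that branch.

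Along one pointer path of $T'$, these branches share no introduction node, since the introduction nodes of each lie strictly above the preceding branch. The path therefore uses at most $c$ pointers absent from $T$.

A pointer path of $T$ has at most $2d+1$ nodes. Hence one of $T'$ has at most $(c+1)(2d+1)$ nodes. At most two nodes point to any given node, and the bound follows.

2. Call an internal node *moved* if its owners in $T$ and $T'$ differ. Its pointer path in $T$ then meets a changed node. The changed nodes have at most $j$ owners in $T$, so at most $dj$ nodes are moved. A heavy word of $T'$ owns at least one moved node and at most $d$ other internal nodes. Hence $\mu_d(T')\le(d+1)dj$. ∎

### 5.2 Shortening a Structure

We use the following theorem (see [Roo91], and also [Pen97]).

**Theorem 5.4 (Roorda, 1991).** *Let $\Phi,\Theta,\Psi\vdash C$ be provable in the Lambek calculus with product, with $\Theta$ nonempty. Then there is a type $E$ such that $\Theta\vdash E$ and $\Phi,E,\Psi\vdash C$ are provable, and each atom occurs in $E$ no more often than in $\Theta$ and no more often than in $\Phi,\Psi,C$.*

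Products will appear only in interpolants. By cut elimination [Lam58], they add no provable product-free sequents.

The combination of interpolation, the free group and sequents in which each atom occurs twice comes from Pentus [Pen97]. Here we need a bound that is linear in the heavy weight and independent of the size of the types in the grammar.

**Lemma 5.5.** *From $d$, $k$ and $|\Sigma|$ one can compute a number $C_d$ with the following property. If $H$ is $k$-valued, $T\in\mathrm{NPL}(H)$ and $|T|>C_d\,\mu_d(T)>0$, then some $T^*\in\mathrm{NPL}(H)$ satisfies*
$$|T^*|<|T|\qquad\text{and}\qquad\mu_d(T^*)\ge\mu_d(T).$$

*Proof.* Put $\mu=\mu_d(T)$. Let $A_1,\dots,A_n\vdash s$ be the principal sequent of $T$, and let $\theta$ instantiate it to a typing in $H$. Count the succedent as position $n+1$.

Each atom *links* the positions of its two occurrences. A link *leaves* a set of positions if exactly one of its ends is in the set.

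Interpret $A/B$ as $AB^{-1}$ and $B\backslash A$ as $B^{-1}A$ in the free group on the atoms. Provability gives $A_1\cdots A_ns^{-1}=1$. Cancellation must pair the two occurrences of each atom. So links do not cross: there are no links $(i,j)$ and $(i',j')$ with $i<i'<j<j'$.

Call an atom *private* if it is $s$ or occurs in a heavy $A_i$. *Mark* the positions that contain a private atom. There are at most $2\mu+1\le3\mu$ private atoms, and hence at most $6\mu$ marked positions.

A non-private atom occurs at depth at most $d$ in a light type. Its image under $\theta$ therefore has at most $\kappa=k|\Sigma|2^{d+1}$ possible values. Let $\gamma$ fix the private atoms, and identify non-private atoms with the same image by choosing one of them as representative. Then $\theta\gamma=\theta$.

Let $P(r)$ be one more than the number of types, products allowed, with at most $r$ atom occurrences over a set of $\kappa+r$ atoms. An *$r$-chain* is a strictly increasing sequence of $P(r)$ nonempty intervals of $[1,n]$ that all contain the same marked positions and are each left by at most $r$ links.

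**Step 1: an $r$-chain yields $T^*$.** Apply Theorem 5.4 to each interval of the chain. Its interpolant contains only atoms whose links leave the interval, each at most once.

Both ends of a private link are marked, so the same private links leave all the intervals. After applying $\gamma$, all the interpolants therefore use a common set of at most $\kappa+r$ atoms. Two of them coincide, say those of $I\subsetneq I'$.

By cut, the sequent obtained from $\gamma A_1,\dots,\gamma A_n\vdash s$ by deleting the positions in $I'\setminus I$ is provable. Let $T^*$ be the structure of a normal proof of it, with the surviving words at its leaves. Applying $\theta$ shows that $T^*\in\mathrm{NPL}(H)$, and clearly $|T^*|<n$.

Every heavy position $i$ is marked, so it survives, and $\gamma A_i=A_i$. Let $A_i^*$ be the principal type of that word in $T^*$. By Lemma 5.2(a), the shortened sequent is an instance of the principal sequent of $T^*$.

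Suppose that this instantiation sent an atom of $A_i^*$ to a compound type. By Lemma 5.2(b), a compound subtype of $A_i$ would occur twice in the shortened sequent. All its atoms are private, and $\gamma$ creates no occurrence of a private atom. It would therefore occur twice in the original sequent, contrary to Lemma 5.2(d).

Thus $A_i^*$ has as many connectives as $A_i$, and $\mu_d(T^*)\ge\mu$.

**Step 2: without chains, $n$ is small.** Suppose there is no $r$-chain for any $r$. Divide $[1,n+1]$ into *blocks*: the single marked positions, and the maximal unmarked intervals, which we call *gaps*. Since $n+1$ is marked, there are at most $12\mu$ blocks. We ignore links whose ends coincide.

Put $\nu=(d+1)P(2d+2)$. Consider a nested family of links whose left ends lie in one block and whose right ends lie in one block, at least one of these blocks being a gap. We claim that it has fewer than $\nu$ members.

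A link $(i,j)$ of the family is non-private, so both of its ends are light words and carry at most $d+1$ links each. As links do not cross, any link leaving $[i,j]$ has an end at $i$ or $j$. So at most $2d+2$ links leave $[i,j]$. All these intervals contain the same marked positions, and each arises from at most $d+1$ links. A family of $\nu$ links would thus give a $(2d+2)$-chain, which proves the claim.

Links that pass over a common boundary between adjacent positions are nested. The claim therefore has two consequences:

- fewer than $\nu$ links join a given gap to a given other block;
- fewer than $\nu$ links internal to a gap pass over a given boundary.

The simple graph that the links induce on the blocks is outerplanar, so it has fewer than $24\mu$ edges. Call a position *special* if it is marked or is an end of a link leaving a gap. There are at most $6\mu+48\mu\nu\le54\mu\nu$ special positions.

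Consider a maximal run of non-special positions. It lies in a gap, and every link touching it is internal to that gap. Each nonempty prefix of the run is thus left by fewer than $2\nu$ links and contains no marked position. Since there is no $2\nu$-chain, the run has fewer than $P(2\nu)$ positions.

Every run is followed by a special position, so $n+1\le54\mu\nu P(2\nu)$. We may take $C_d=54\nu P(2\nu)$. ∎

### 5.3 Finitely Many Competitors

Given $G$, let $d_0$ be the largest number of connectives in one of its types. Put $d=2^{(c+1)(2d_0+1)}$ and
$$D(G)=\max\Big(\{d\}\cup\{\,d(d+1)f(n)\mid 1\le n\le C_d\,d(d+1)f(n)\,\}\Big). \tag{4}$$
Because $f(n)=o(n)$, only finitely many $n$ qualify, so $D(G)$ is finite.

**Proposition 5.6.** *If $H$ is $k$-valued and $H\preceq G$, all weights in $\mathrm{NPL}(H)$ are at most $D(G)$.*

*Proof.* Let $T'\in\mathrm{NPL}(H)$ be close to $T\in\mathrm{NPL}(G)$. The structure $T''$ with the elimination labels of $T$ and the introduction labels of $T'$ is regular. By part 1 of Lemma 5.3, its weights are at most $d$. Part 2, applied to $T''$ and $T'$, gives
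$$\mu_d(T')\le d(d+1)f(|T'|). \tag{5}$$

Now suppose that $S\in\mathrm{NPL}(H)$ has a weight above $d$. Choose $T'\in\mathrm{NPL}(H)$ with $\mu_d(T')\ge\mu_d(S)$ and with $n=|T'|$ least. By Lemma 5.5 and (5),
$$n\le C_d\,\mu_d(T')\le C_d\,d(d+1)f(n).$$
So $n$ qualifies in (4), and $\mu_d(S)\le\mu_d(T')\le D(G)$. ∎

Let $\mathcal H(D)$ be the set of $k$-valued grammars whose types have depth at most $k|\Sigma|2^{D+1}$, taken up to renaming of the atoms other than $s$. It is finite and can be computed from $D$.

**Lemma 5.7.** *If $H$ is $k$-valued and all weights in $\mathrm{NPL}(H)$ are at most $D$, then $\mathrm{NPL}(H)=\mathrm{NPL}(H')$ for some $H'\in\mathcal H(D)$.*

*Proof.* Let $\mathcal S$ be the set of subtypes occurring at depth at most $D$ in the types of $H$. Then $|\mathcal S|\le k|\Sigma|2^{D+1}$.

Define a map $\phi$ on types. It fixes atoms, commutes with the main connective of each compound type in $\mathcal S$, and sends every other compound type $A$ to a new atom $x_A$. Let $H'$ be the image of $H$ under $\phi$. The subtypes along a branch of a type are distinct, so the types of $H'$ have depth at most $|\mathcal S|$.

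The substitution $x_A\mapsto A$ sends $H'$ to $H$. Hence $\mathrm{NPL}(H')\subseteq\mathrm{NPL}(H)$.

Conversely, let $T\in\mathrm{NPL}(H)$ have principal types $A_i$, instantiated in $H$ by $\theta$. Each $A_i$ has at most $D$ connectives, so $\theta$ sends all its subtypes into $\mathcal S$. The substitution $p\mapsto\phi(\theta p)$ therefore sends $A_i$ to $\phi(\theta A_i)$, and $T\in\mathrm{NPL}(H')$. ∎

### 5.4 The Learning Algorithm

The learner follows Angluin's method of tell-tale sets (see [Ang80]). Fix effective enumerations $G_0,G_1,\dots$ of the $k$-valued grammars and $S_0,S_1,\dots$ of all structures.

Say that $S$ *separates $G$ from $H$* if $S\in\mathrm{NPL}(G)$ and $S$ is close to no member of $\mathrm{NPL}(H)$. Membership in $\mathrm{NPL}(G)$ is decided by checking regularity and normality and then matching the principal sequent against the lexicon. A tree has finitely many labellings, so separation is decidable when $f$ is computable.

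**Masked Learning Algorithm.**

- **Input:** masks $M_0,\dots,M_t$.
- **Output:** a $k$-valued grammar.

**Step 1.** For each $i\le t$, compute the value $D_t(G_i)$ obtained by restricting (4) to $n\le t$.

**Step 2.** Discard $G_i$ if some input is not a mask of any member of $\mathrm{NPL}(G_i)$.

**Step 3.** For each $H\in\mathcal H(D_t(G_i))$, find the first of $S_0,\dots,S_t$ that separates $G_i$ from $H$. If there is one and it has no mask among the inputs, discard $G_i$.

**Step 4.** Return the first remaining $G_i$, or $G_0$ if none remains.

**Theorem 5.8.** *Let $f$ be computable with $f(n)=o(n)$, and let $c$ be constant. On every $(f,c)$-text for a $k$-valued Lambek grammar $G^*$, the algorithm converges to a $k$-valued grammar $G$ with $G^*\preceq G$ and $G\preceq G^*$. In particular, $\mathrm L(G)=\mathrm L(G^*)$.*

*Proof.* Fix $i$. The value $D_t(G_i)$ eventually equals $D(G_i)$. The outcome of Step 2 changes at most once, and each of the finitely many tests in Step 3 stabilizes. So $G_i$ is eventually always kept or eventually always discarded.

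The target $G^*$ is eventually always kept, since each of its normal structures has a mask in the text. The algorithm therefore converges to the first grammar $G$ that is eventually always kept.

Two structures with a common $(f,c)$-mask are close, so Step 2 ensures that $G^*\preceq G$. By Proposition 5.6 and Lemma 5.7, some $H\in\mathcal H(D(G))$ has $\mathrm{NPL}(H)=\mathrm{NPL}(G^*)$.

Suppose that some structure separates $G$ from $H$. By Step 3, the first such structure has a mask in the text. It is then close to a member of $\mathrm{NPL}(G^*)=\mathrm{NPL}(H)$, a contradiction. Hence $G\preceq G^*$.

Close structures have the same yield, so the string languages agree. ∎

For $f=c=0$ the algorithm identifies $\mathrm{NPL}(G^*)$ exactly. Together with Theorem 4.5, we obtain the threshold.

**Corollary 5.9.** *Let $|\Sigma|\ge6$ and $k\ge1$. Let $f$ be computable, and suppose that $f(n)/n$ has a limit. The $k$-valued Lambek grammars over $\Sigma$ are learnable from $(f,0)$-texts if and only if this limit is $0$.*

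## 6 Conclusion and Further Research

Learning rigid Lambek grammars from normal structures requires the directions of both kinds of rule. The words, the tree, the discharged leaves and the directions of one kind are not enough to identify even the string language. This separates Lambek grammars from classical categorial grammars, for which all labels can be erased.

For elimination labels we have located the threshold: a vanishing fraction may be lost, and no positive fraction may. For introduction labels a gap remains. Losing a bounded number is harmless and losing $\varepsilon n$ is fatal, but we do not know what happens in between. One changed introduction label can change where many hypotheses are discharged, so the counting argument in part 2 of Lemma 5.3 does not apply.

Finally, our learner works by enumeration, and we make no claim about its efficiency. It would be useful to know whether a unification procedure like RLG can tolerate the same losses.
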